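# A Convexity–Hardness Dichotomy for Families of Convex Forecast Sets in Robust Network Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local information exchange scheme of Darivianakis, Georghiou, Shafiee and Lygeros, each agent of a constrained linear network announces a forecast set, and the agents it affects guard against every trajectory in that set. The joint design of sets and affine policies is convex when the sets are scaled and translated products of fixed sets. We prove a converse. We allow any closed, translation-invariant family of compact convex sets with a full-dimensional member. The forecast set covers the coupling signal, and agents may keep further states private. Under affine policies, exactly one of two cases occurs. Either the family consists of scaled products in fixed causal coordinates, with scalings from a convex set, and the design problem is convex on every network. Or the feasible forecast sets of some two-agent network are disconnected, and the optimal cost is NP-hard to approximate within any factor. Under unrestricted policies the same dichotomy holds, and the convex case occurs exactly when Minkowski averages stay in the family and can be split causally. We construct storage contracts for which the best affine design is NP-hard, while a linear program finds a nonlinear design that is at least as good. We also show that, on a class of prediction networks with scalar signals, no family in the convex case beats interval contracts on average over sign changes.

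**Keywords:** robust optimization; network control; state forecast sets; decision rules; Minkowski sums; complexity dichotomy.

## 1 Introduction

Interconnected systems such as power grids and supply chains are often coordinated through contracts. An agent promises that its effect on others will remain in a set, and the others plan against the worst case in that set. Darivianakis et al. [4] treat these *state forecast sets* as decision variables. To obtain a finite problem, they restrict each set to the form $YS+z$, with $S$ fixed, and use affine policies. For a free positive semidefinite matrix $Y$, their formulation is bilinear and is solved heuristically. It becomes convex when $Y$ is a scalar, or when $S$ is a Cartesian product whose factors are scaled separately [4, Proposition 2 and Remark 1]. Their experiments show that orientation strongly affects the cost. This raises the question of how much more freedom a convex formulation can offer.

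Several other parametrizations have been studied. When a set only needs to be tolerated, its affine images can be optimized by convex programming [2, 16]. A forecast set must also contain the trajectories of its sender. Lin and Bitar [9] handle both requirements for ellipsoids of variable orientation through a conservative semidefinite program. Ghasemi et al. [7] obtain convexity by scaling fixed zonotope generators at each stage, and Villanueva et al. [15] obtain it for control tubes made of polytopes with a fixed vertex configuration. These results give sufficient conditions. In the other direction, robust optimization with decision-dependent uncertainty is NP-hard when the dependence is part of the input [11]. That result does not decide the status of any fixed family, and we are not aware of an earlier necessary condition.

Two further streams of work supply ideas that we use. The literature on flexible resources shows that a signal in a Minkowski sum cannot always be allocated to the summands in real time [1, 8]. In constraint satisfaction, Bodirsky et al. [3] derive NP-hardness from a segment that a nonconvex relation excludes. We apply that principle to a segment in the space of convex sets, and build linear agents that confine a forecast set to it.

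We fix a closed, translation-invariant family of compact convex sets with a full-dimensional member, and use it for the signals that couple the agents. Our results are the following.

⋄ Under unrestricted policies, the design problem is convex on all networks if and only if the family is closed under Minkowski averages and sums of its members split causally. Otherwise, it is NP-hard to approximate as the number of agents grows. The hard case includes the free affine images of [4], for every full-dimensional $S$ and every signal with at least two coordinates.

⋄ Under affine policies, we list all families that give a convex problem. They are the scaled products of [4], up to one fixed causal change of coordinates and convex restrictions on the scalings. Every other family is NP-hard.

⋄ We construct contracts that couple time periods, are not scaled products, and still lead to a linear program once nonlinear policies are allowed. We also prove a tight limit on such gains. For predicting a scalar signal one step ahead, averaged over sign changes, intervals are optimal among all families in the convex case.

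Section 2 states the model. Sections 3 and 4 treat unrestricted and affine policies, respectively, and Section 5 applies the results to three examples. Appendix A contains all proofs.

**Notation:** Fix positive integers $H,n_1,\dots,n_H$, and let $N=n_1+\dots+n_H$. A vector $\zeta\in\mathbb R^N$ has blocks $\zeta_\tau\in\mathbb R^{n_\tau}$. A map from a subset of $\mathbb R^N$ to $\mathbb R^N$ is *causal* if block $\tau$ of its value depends only on blocks $1,\dots,\tau$ of its argument. Thus a causal matrix is block lower triangular. We use the maximum norm, with unit ball $\mathbb B$, and the associated Hausdorff distance. Sums of sets are Minkowski sums, $e_k$ is the $k$-th unit vector, and $h_K(c)=\max_{x\in K}c^\top x$. A *body* is a compact convex set with nonempty interior.

## 2 Problem formulation

### 2.1 Dynamics, constraints, and costs

A network has $M$ agents and a horizon $T$. The *neighbors* of agent $i$, collected in $\mathcal N_i$, are the agents that affect it. Its state and signal satisfy

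$$
x_{i,t+1}=A_{i,t}x_{i,t}+B_{i,t}w_{\mathcal N_i,t}+D_{i,t}u_{i,t}+E_{i,t}\xi_{i,t},\qquad w_{i,t}=C_{i,t}x_{i,t},\tag{1}
$$

with $x_{i,1}$ known. The disturbance trajectory $\xi_i$ lies in a nonempty polytope $\Xi_i$, and $(x_i,u_i)$ must lie in a polyhedron $\mathcal O_i$. The cost $J_i(x_i,u_i)\ge0$ is the maximum of a given finite list of affine functions. The norm costs of [4] are of this type.

An agent that affects another agent is a *sender*. It emits signals of dimensions $n_1,\dots,n_H$ at $H$ consecutive stages and nothing at other stages, so $w_i\in\mathbb R^N$. The general model in [4] takes $C_{i,t}=I$. Its two applications place forecast sets only on energy transfers and orders, and keep the storage levels private. We allow such private states, and return to the case $C_{i,t}=I$ in Remark 1.

### 2.2 Designing policies with a prescribed family of forecast sets

A family $\mathcal C$ of nonempty compact convex subsets of $\mathbb R^N$ is *admissible* if it is invariant under translations, is closed in the Hausdorff metric, and contains a body. We assume no parametrization. The design problem is

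$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i=1}^M\ \sup_{\xi_i,\ \zeta_{\mathcal N_i}}J_i(x_i,u_i)\\[2mm]
\text{subject to}&u_{i,t}=\Psi_{i,t}(\xi_i^{t-1},\zeta_{\mathcal N_i}^{t}),\quad (x_i,u_i)\in\mathcal O_i,\\
&w_i\in X_i\in\mathcal C\quad\text{if } i \text{ is a sender}.
\end{array}\tag{2}
$$

Here $x_i$ follows (1) with each neighbor's signal $w_j$ replaced by $\zeta_j$, and superscripts denote histories. The suprema and the constraints range over all $\xi_i\in\Xi_i$ and $\zeta_j\in X_j$, $j\in\mathcal N_i$. The variables are the sets $X_i$ and the policies $\Psi_i$, which may be arbitrary functions.

For a fixed tuple $X=(X_i)$, let $V(X)$ be the infimum over policies. Let $V_{\rm aff}(X)$ be the infimum over affine policies. Infeasibility gives the value $+\infty$. The infima over $X$ are denoted by $v^\star\le v^\star_{\rm aff}$. We call $V$ *convex* if, for all tuples $X^0,X^1$ and all $\lambda\in(0,1)$, the sets $(1-\lambda)X_i^0+\lambda X_i^1$ belong to $\mathcal C$ and

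$$
V\big((1-\lambda)X^0+\lambda X^1\big)\le(1-\lambda)V(X^0)+\lambda V(X^1).
$$

The same definition applies to $V_{\rm aff}$. In all complexity statements, $\mathcal C$ is fixed and the input is a network with rational data.

## 3 Designing unrestricted policies

To average two designs, an agent must decompose an incoming signal into one signal for each design, without knowing its future. We say that a tuple $(S_1,\dots,S_r)$ of nonempty compact convex sets *splits* if there are causal maps

$$
\sigma_k:S_1+\dots+S_r\to S_k\qquad\text{with}\qquad\sigma_1(\zeta)+\dots+\sigma_r(\zeta)=\zeta .
$$

It *splits affinely* if these maps can be chosen affine. We call $\mathcal C$ *mixable* if, for all $K_0,K_1\in\mathcal C$,

* **(M1)** $K_\lambda:=(1-\lambda)K_0+\lambda K_1\in\mathcal C$ for all $\lambda\in[0,1]$, and
* **(M2)** the pair $(K_0,K_1)$ splits.

It is *affinely mixable* if the pairs in (M2) split affinely. The first theorem shows that no other mechanism produces convexity.

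**Theorem 1.** *For an admissible family $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is mixable.*
2. *$V$ is convex for every network.*
3. *The set $\{X:V(X)<\infty\}$ is connected for every network of two agents.*

*If these conditions fail, there is $\gamma>0$, depending only on $\mathcal C$, such that it is NP-hard to distinguish networks with $v^\star_{\rm aff}=0$ from networks with $v^\star\ge\gamma M$. This holds for directed acyclic networks of depth one, degree at most six and horizon $H+2$ that are feasible with affine policies and whose agents come from a fixed finite list.*

In the hard case, neither optimal value can be approximated within any factor in polynomial time unless P = NP. The failure of condition 3 gives a conclusion that needs no complexity assumption: the feasible forecast sets are not a continuous image of any convex set. Hence neither a continuous change of variables nor auxiliary variables can describe them convexly.

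**Remark 1.** The hard instances can be written with $C_{i,t}=I$, system matrices of full column rank and norm costs, as in [4]. The forecast set is then the product of a member of $\mathcal C$, placed on $N$ designated coordinates of the state trajectory, and a box on the other coordinates.

We next turn to families with finitely many generators,

$$
\mathcal C=\Big\{\sum_{k=1}^ry_kS_k+z\ :\ y\in\mathcal Y,\ z\in\mathbb R^N\Big\},\tag{3}
$$

where the $S_k$ are nonempty compact convex sets and $\mathcal Y\subseteq\mathbb R^r_+$ is closed and convex.

**Proposition 1.** *Suppose that the family (3) is admissible.*

*(a) If $(S_1,\dots,S_r)$ splits, then $\mathcal C$ is mixable. If it splits affinely, then $\mathcal C$ is affinely mixable. Both converses hold when $\mathcal Y=\mathbb R^r_+$.*

*(b) Suppose that $(S_1,\dots,S_r)$ splits and that the $S_k$ and $\mathcal Y$ are rational polyhedra. Then there is a linear program of polynomial size whose feasible solutions yield feasible designs, and whose value satisfies $v^\star\le v_{\rm LP}\le v^\star_{\rm aff}$. If the splitting is affine, then $v_{\rm LP}=v^\star_{\rm aff}$.*

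Part (b) combines the substitution in [4, Proposition 2] with lifted decision rules [6]. The splitting makes the lifted rule implementable. For sets that are products over the stages, splitting is automatic, because each block can be decomposed separately. This agrees with the convexity of the stagewise parametrizations in [7, 15].

The free affine images proposed in [4] fall on the other side of the dichotomy.

**Corollary 1.** *Let $N\ge2$ and let $S\subseteq\mathbb R^m$ be any body. Let $Y$ range over all positive semidefinite matrices ($m=N$), all causal matrices ($m=N$), or all $N\times m$ matrices ($m\ge N$). Then the family of all sets $YS+z$ is admissible and violates (M1), so the hardness in Theorem 1 applies. It persists if policies may depend on the primitive variable $s\in S$, revealed over the $H$ signal stages.*

## 4 Designing affine policies

Affine splitting is rigid enough to permit an explicit classification. A *regular normal* of a body $K$ is a vector $d\ne0$ such that the normal cone at some point of $K$ is the ray generated by $d$. For a polytope, these are the outer facet normals.

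**Proposition 2.** *Let $K$ be a body, and suppose that $(K,K')$ splits affinely. Then $K'=FK+z$ for a vector $z$ and a causal matrix $F$ such that every regular normal of $K$ is an eigenvector of $F^\top$ with a nonnegative eigenvalue.*

We call $\mathcal C$ a *family of scaled products* if

$$
\mathcal C=\big\{L\,(y_1S_1\times\dots\times y_rS_r)+z\ :\ y\in\mathcal Y,\ z\in\mathbb R^N\big\}.\tag{4}
$$

Here the $N$ coordinates are partitioned into $r$ groups, $S_k$ is a fixed body in the coordinates of group $k$, $L$ is a fixed invertible causal matrix, and $\mathcal Y\subseteq\mathbb R^r_+$ is closed and convex. A group may contain coordinates from several stages. The construction in [4, Remark 1] has $L=I$ and $\mathcal Y=\mathbb R^r_+$.

**Theorem 2.** *For an admissible family $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is a family of scaled products.*
2. *$V_{\rm aff}$ is convex for every network.*
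3. *The set $\{X:V_{\rm aff}(X)<\infty\}$ is connected for every network of two agents.*

*If (4) holds with rational polyhedral data, then $v^\star_{\rm aff}$ can be computed in polynomial time. If the three conditions fail, there is $\gamma>0$ such that it is NP-hard to distinguish $v^\star_{\rm aff}=0$ from $v^\star_{\rm aff}\ge\gamma M$, under the same restrictions on the network as in Theorem 1.*

The theorem shows that the product structure in [4] is forced. For many shapes, even a second shape parameter is impossible.

**Corollary 2.** *Let an admissible family contain a body $K$ with $N+1$ regular normals, any $N$ of which are linearly independent. If the family contains a set that is not of the form $yK+z$ with $y\ge0$, then the hardness in Theorem 2 applies.*

Every ellipsoid and every simplex with nonempty interior satisfies the hypothesis on $K$.

## 5 Examples

### 5.1 Rectangles with a fixed rotation

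Let $S_1$ and $S_2$ be the segments with endpoints $\pm(1,1)$ and $\pm(1,-1)$. With $\mathcal Y=\mathbb R^2_+$, the family (3) consists of the rectangles rotated by 45 degrees.

If both coordinates are observed at the same stage, every matrix is causal and the family has the form (4). This is the setting of the fixed rotations in [4, Section 5.1].

Suppose instead that the coordinates are observed at consecutive stages. The signals $(0,2)$ and $(0,-2)$ agree at the first stage, but their unique components in $S_1$ are $(1,1)$ and $(-1,-1)$. Thus (M2) fails, and the design problem is NP-hard with either policy class. This happens although the constraint $w\in y_1S_1+y_2S_2+z$ is polyhedral in $(w,y,z)$.

### 5.2 Storage contracts

Let all blocks be scalar. The charging profiles of an initially empty battery with power rating $a$ and capacity $b$ form the set

$$
\mathcal E(a,b)=\{\zeta\in\mathbb R^H:\ |\zeta_\tau|\le a,\ \ 0\le\zeta_1+\dots+\zeta_\tau\le b\ \text{ for all }\tau\}.
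$$

Suppose that the agents negotiate a baseline $z$, the rating $a\ge0$, and the duration $\rho=b/a$.

**Proposition 3.** *Let $1\le\rho_-<\rho_+\le H$. The family of all sets $\mathcal E(a,\rho a)+z$ with $\rho\in[\rho_-,\rho_+]$ is admissible, and it is never a family of scaled products. It is mixable if and only if the open interval $(\rho_-,\rho_+)$ contains no integer. In that case, if $\rho_-$ and $\rho_+$ are rational, Proposition 1(b) applies with a piecewise affine splitting.*

For example, let $H\ge4$ and allow durations between two and three periods. The best affine design is NP-hard to approximate, yet a linear program returns a piecewise affine design that is at least as good. Here the restriction to affine policies causes the hardness. If durations between two and four periods are allowed, even matching the best affine design is NP-hard. Exact descriptions of sums of storage sets are known [10]. The additional property needed here is a causal splitting.

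### 5.3 Interval contracts

The supply chain contracts in [4] are products of intervals, so they discard all correlation across time. We now show that mixable families cannot recover this correlation for all sign patterns at once.

Let all blocks be scalar, and let $\Xi\subseteq\mathbb R^H$ be a nonempty polytope. The *prediction network* of $\Xi$ has one sender, whose signal is its disturbance and ranges over $\Xi$, and $H$ receivers. Receiver $\tau$ predicts $\zeta_\tau$ from $\zeta_1,\dots,\zeta_{\tau-1}$ and pays the absolute error. Write $v^\star(\Xi)$ for the optimal value, and let $r_\tau$ be half the width of $\Xi$ in coordinate $\tau$. For $\omega\in\{-1,1\}^H$, let $\omega\Xi$ be the image of $\Xi$ under coordinatewise multiplication by $\omega$.

**Theorem 3.** *For every admissible mixable family and every nonempty polytope $\Xi$,*

$$
2^{-H}\sum_{\omega\in\{-1,1\}^H}v^\star(\omega\Xi)\ \ge\ \sum_{\tau=1}^Hr_\tau .
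$$

*The family of all boxes attains equality.*

Take $H\ge2$, and let $\Xi$ be the segment with endpoints $\pm(\eta,1,\dots,1)$, where $\eta>0$. The families in Corollary 1 contain every $\omega\Xi$, and announcing this set costs $\eta$. Each mixable family costs at least $H-1+\eta$ for some $\omega$. Consequently, no fixed mixable family approximates the free affine images within any finite factor on all networks.

## References

[1] D. Angeli, Z. Dong, and G. Strbac. On optimal coordinated dispatch for heterogeneous storage fleets with partial availability. arXiv:2203.08659, 2022.

[2] A. Bitlislioğlu, T. T. Gorecki, and C. N. Jones. Robust tracking commitment. *IEEE Transactions on Automatic Control*, 62, 2017.

[3] M. Bodirsky, P. Jonsson, and T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science*, 8(4), 2012.

[4] G. Darivianakis, A. Georghiou, S. Shafiee, and J. Lygeros. A robust optimization approach to network control using local information exchange. arXiv:2405.00148, 2024.

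[5] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[6] A. Georghiou, W. Wiesemann, and D. Kuhn. Generalized decision rule approximations for stochastic programming via liftings. *Mathematical Programming*, 152, 2015.

[7] K. Ghasemi, S. Sadraddini, and C. Belta. Compositional synthesis for linear systems via convex optimization of assume-guarantee contracts. arXiv:2208.01701, 2022.

[8] S. Li, A. Shetty, K. Poolla, and P. Varaiya. Optimal resource procurement and the price of causality. *IEEE Transactions on Automatic Control*, 66, 2021.

[9] W. Lin and E. Bitar. Design of robust decentralized controllers via assume-guarantee contracts. arXiv:2012.03328, 2020.

[10] K. Mukhi, G. Loho, and A. Abate. Exact characterization of aggregate flexibility via generalized polymatroids. arXiv:2503.23458, 2025.

[11] O. Nohadani and K. Sharma. Optimization under decision-dependent uncertainty. *SIAM Journal on Optimization*, 28(2), 2018.

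[12] H. Rådström. An embedding theorem for spaces of convex sets. *Proceedings of the American Mathematical Society*, 3, 1952.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

[15] M. E. Villanueva, M. A. Müller, and B. Houska. Configuration-constrained tube MPC. arXiv:2208.12554, 2022.

[16] X. Zhang, M. Kamgarpour, A. Georghiou, P. Goulart, and J. Lygeros. Robust optimal control with adjustable uncertainty sets. *Automatica*, 75, 2017.

## A Proofs

We use three published results.

* **Blaschke selection** [14, Section 1.8]. A uniformly bounded sequence of nonempty compact convex sets has a subsequence that converges to such a set.
* **Tangent halfspaces** [13, Theorem 18.8]. A body $K$ is the intersection of the halfspaces $\{x:d^\top x\le h_K(d)\}$ over its regular normals $d$.
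* **Gap satisfiability** [5, Proposition 2.1.2]. Consider formulas in conjunctive normal form with three distinct variables per clause and exactly five occurrences of each variable. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses.

### Preliminaries for the proofs of Theorems 1 and 2

We treat both policy classes together. Words in square brackets give the affine version. A causal map on a convex set that preserves convex combinations extends to a causal affine map on $\mathbb R^N$. Indeed, its block $\tau$ is an affine function on the projection of the set onto the first $\tau$ blocks, and can be extended from there. Note also that translating the sets does not affect splitting.

**Lemma 1.** *Let $S=S_1+\dots+S_r$. Suppose that for every $\varepsilon>0$ there are causal [affine] maps $\sigma_k:S\to S_k+\varepsilon\mathbb B$ with $\|\sum_k\sigma_k(\zeta)-\zeta\|\le\varepsilon$ on $S$. Then $(S_1,\dots,S_r)$ splits [affinely].*

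*Proof.* For $\varepsilon\le1$, the tuples of such maps form a nonempty subset of $\prod_{\zeta\in S}\prod_k(S_k+\mathbb B)$, which is compact by Tychonoff's theorem. This subset is closed, since causality and preservation of convex combinations are systems of equations that each involve finitely many values. The subsets are nested, so they have a common element. It is the required splitting. ∎

The next proof is a causal version of the averaging argument behind Rådström's cancellation law [12].

**Lemma 2.** *If $(S_1,\dots,S_r)$ splits [affinely], then so does $(y_1S_1,\dots,y_rS_r)$ for every $y\in\mathbb R_+^r$.*

*Proof.* A common positive scaling preserves splitting, so assume $y_k\le1$ for all $k$. Let $(\sigma_k)$ be a splitting on $S=\sum_kS_k$. Start with constants $s_k^0\in S_k$, and define on $\sum_ky_kS_k$ the maps

$$
s_k^{m+1}(\zeta)=\sigma_k\Big(\zeta+\sum_l(1-y_l)s_l^m(\zeta)\Big)\in S_k .
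$$

The argument lies in $S$ by convexity. By induction, all these maps are causal [and affine]. Summing over $k$ gives

$$
\zeta-\sum_ky_ks_k^m(\zeta)=\sum_ks_k^{m+1}(\zeta)-\sum_ks_k^m(\zeta).
$$

Let $\bar s_k$ be the average of $s_k^0,\dots,s_k^{n-1}$, which takes values in $S_k$. The right-hand side telescopes, so $\|\zeta-\sum_ky_k\bar s_k(\zeta)\|\le\operatorname{diam}(S)/n$. Lemma 1, applied to the maps $y_k\bar s_k$, completes the proof. ∎

**Lemma 3.** *If an admissible family $\mathcal C$ is not [affinely] mixable, then it contains a body $K_0$ and a set $K_1$ with one of the following properties.*

*(a) No $K_\lambda$ with $0<\lambda<1$ belongs to $\mathcal C$.*

*(b) No pair $((1-\lambda)K_0,\lambda K_1)$ with $0<\lambda<1$ splits [affinely].*

*If (M1) fails, then (a) can be arranged.*

*Proof.* Fix a body $S\in\mathcal C$, and suppose first that (M1) fails. Then it fails for a pair whose first member is a body. Otherwise, for any $K,K'\in\mathcal C$, two applications would give $(1-\lambda)(\varepsilon S+(1-\varepsilon)K)+\lambda K'\in\mathcal C$, and letting $\varepsilon\to0$ would prove (M1).

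For such a pair $(K,K')$, the set of $\lambda$ with $(1-\lambda)K+\lambda K'\in\mathcal C$ is a closed proper subset of $[0,1]$ containing both endpoints. Let $(\alpha,\beta)$ be a component of its complement. The sets at $\alpha$ and $\beta$ satisfy (a), and the first is a body because $\alpha<1$.

Now suppose that (M1) holds and that some pair $(K,K')$ in $\mathcal C$ does not split [affinely]. The body $K''=(S+K)/2$ belongs to $\mathcal C$. If both $(S,K)$ and $(K'',K')$ split [affinely], then so does $(S/2,K/2,K')$, by composition. Lemma 2 with weights $(0,2,1)$ would then split $(K,K')$ [affinely]. Hence one of these two pairs does not, and by Lemma 2 it satisfies (b). ∎

Fix $K_0,K_1$ as in Lemma 3. Choose a positive integer $\kappa$ and translate the sets so that

$$
K_0\subseteq\kappa\mathbb B,\qquad K_1\subseteq\Delta e_1+\kappa\mathbb B,\qquad\Delta=10(\kappa+1).\tag{A.1}
$$

Translation preserves the conclusion of Lemma 3. We now construct a two-agent network that must choose between these sets.

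**Lemma 4.** *There is a network with one sender, one receiver, rational data, zero costs and horizon $H+2$ with the following properties. Both $K_0$ and $K_1$ are feasible forecast sets with affine policies. Every $X\in\mathcal C$ that is feasible [with affine policies] is within Hausdorff distance $1$ of $K_0$ or $K_1$.*

*Proof.* Each agent has $A_{i,t}=I$ and $x_{i,1}=0$. Its matrices $B_{i,t},D_{i,t},E_{i,t}$ write every incoming signal, input and disturbance into a separate block of the state. We may therefore impose arbitrary linear inequalities on these quantities, and emit any past input as a signal. Inputs and disturbances not mentioned below are fixed at zero. Let $\varepsilon>0$ be rational.

*The sender.* Choose an $\varepsilon$-net $(p_k,q_k)_{k=1}^m$ in $K_0\times K_1$, and rational points $\hat p_k,\hat q_k$ within distance $\varepsilon$ of $p_k,q_k$. At stage 1, the sender chooses $\lambda\in[0,1]$, and a disturbance $\xi$ in the probability simplex of $\mathbb R^m$ occurs. At stage 2, knowing $\xi$, it chooses $\mu\in\mathbb R^m$ and $w\in\mathbb R^N$ subject to

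$$
0\le\mu\le\xi,\qquad\sum_k\mu_k=\lambda,\qquad\Big\|w-\sum_k\big((\xi_k-\mu_k)\hat p_k+\mu_k\hat q_k\big)\Big\|\le\varepsilon .
$$

It emits the block $w_\tau$ at stage $\tau+2$.

*The receiver.* Choose rational polytopes $P_j=\{x:G_jx\le g_j\}$ with $K_j\subseteq P_j\subseteq K_j+\varepsilon\mathbb B$ for $j=0,1$. At stage 1, the receiver chooses $\lambda'\in[0,1]$. At stage $\tau+2$, it observes $\zeta_\tau$ and chooses $b_\tau\in\mathbb R^{n_\tau}$. Its constraints are

$$
G_1b\le\lambda'g_1,\qquad G_0(\zeta-b)\le(1-\lambda')g_0 .
$$

Since the polytopes are bounded, these say that $b\in\lambda'P_1$ and $\zeta-b\in(1-\lambda')P_0$, also when a weight is zero. Neither agent has observed anything at stage 1, so $\lambda$ and $\lambda'$ are constants.

*Feasibility.* For $X=K_0$, take $\lambda=\lambda'=0$, $\mu=0$, $w=\sum_k\xi_kp_k$ and $b=0$. For $X=K_1$, take $\lambda=\lambda'=1$, $\mu=\xi$, $w=\sum_k\xi_kq_k$ and $b=\zeta$.

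*Exclusion of other sets.* Let $X$ be feasible. The scenario $\xi=e_k$ forces $\mu=\lambda e_k$, so $X$ contains a point within $2\varepsilon$ of $(1-\lambda)p_k+\lambda q_k$. Together with the receiver's constraints, this gives

$$
K_\lambda\subseteq X+3\varepsilon\mathbb B,\qquad X\subseteq K_{\lambda'}+\varepsilon\mathbb B.\tag{A.2}
$$

Suppose that the last claim of the lemma fails for a sequence $\varepsilon_n\to0$. Let $X_n$ be the offending sets, with decisions $\lambda_n,\lambda_n'$ and receiver policies $b^n$. By Blaschke selection and closedness, we may assume that $X_n\to X\in\mathcal C$, $\lambda_n\to\lambda$ and $\lambda'_n\to\lambda'$. Then (A.2) yields $K_\lambda\subseteq X\subseteq K_{\lambda'}$.

By (A.1), the minimum and the maximum of the first coordinate on $K_\lambda$ are both strictly increasing in $\lambda$. Comparing maxima gives $\lambda\le\lambda'$, and comparing minima gives $\lambda\ge\lambda'$. Thus $X=K_\lambda$. Moreover, $0<\lambda<1$, because $X$ has distance at least $1$ from both $K_0$ and $K_1$. In case (a) of Lemma 3, this is already a contradiction.

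In case (b), note that $X=K_\lambda$ is a body, so it contains a ball $p+\varrho\mathbb B$ with $\varrho>0$. Let $\theta_n$ be the Hausdorff distance between $X_n$ and $X$, divided by $\varrho$. Then

$$
h_{X_n-p}\ \ge\ h_{X-p}-\theta_n\varrho\,h_{\mathbb B}\ \ge\ (1-\theta_n)h_{X-p}.
$$

For large $n$, the causal affine map $\pi_n(\zeta)=p+(1-\theta_n)(\zeta-p)$ therefore sends $X$ into $X_n$. The maps $\pi_n-b^n\circ\pi_n$ and $b^n\circ\pi_n$ are causal [and affine] on $X$. Their distances to $(1-\lambda)K_0$ and $\lambda K_1$, respectively, tend to zero uniformly, and their sum tends uniformly to the identity. Lemma 1 now contradicts (b). Hence some $\varepsilon>0$ has the required property. ∎

### Proof of Theorem 1

We also prove the affine version, in which "mixable", $V$ and $v^\star$ are replaced by "affinely mixable", $V_{\rm aff}$ and $v^\star_{\rm aff}$.

*1 implies 2.* Let $(X^0,\Psi^0)$ and $(X^1,\Psi^1)$ be feasible [affine] designs, and let $0<\lambda<1$. By (M1), the set $X_j^\lambda=(1-\lambda)X_j^0+\lambda X_j^1$ belongs to $\mathcal C$. By (M2) and Lemma 2, there are causal [affine] maps $\alpha_j:X_j^\lambda\to X_j^0$ and $\beta_j:X_j^\lambda\to X_j^1$ with $(1-\lambda)\alpha_j(\zeta)+\lambda\beta_j(\zeta)=\zeta$. Give agent $i$ the [affine] policy

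$$
(1-\lambda)\,\Psi_i^0\big(\xi_i,[\alpha_j(\zeta_j)]_{j\in\mathcal N_i}\big)+\lambda\,\Psi_i^1\big(\xi_i,[\beta_j(\zeta_j)]_{j\in\mathcal N_i}\big).\tag{A.3}
$$

This policy respects the information constraints in (2). By linearity of (1), the resulting $(x_i,u_i,w_i)$ is the same convex combination of one trajectory from each design. Hence $(x_i,u_i)\in\mathcal O_i$ and $w_i\in X_i^\lambda$. Convexity of $J_i$ bounds the worst-case cost by the corresponding combination of worst-case costs. Taking infima proves the claim.

*2 implies 3.* Minkowski averages form a continuous feasible path between any two feasible tuples.

*3 implies 1.* Suppose that 1 fails, and consider the network of Lemma 4. Its feasible sets lie in the two closed Hausdorff balls of radius $1$ around $K_0$ and $K_1$, and include both centers. These balls are disjoint by (A.1), so 3 fails.

*Hardness.* Take a gap satisfiability formula with $n$ variables and $5n/3$ clauses. For each variable $j$, introduce a copy of the network of Lemma 4. Assign the score $e_1^\top\zeta_j/\Delta$ to the positive literal of $j$ and the score $1-e_1^\top\zeta_j/\Delta$ to its negation.

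For each clause, add an agent whose neighbors are the senders of its three variables. Its state records its inputs and incoming signals, as in Lemma 4. It has scalar inputs, cost $\sum_t|u_t|$, and the constraint

$$
u_1+(\text{sum of the scores of its three literals})\ \ge\ 7/10 .
$$

The input $u_1$ is chosen before any signal arrives. The network has $M=11n/3$ agents, depth one and degree at most six. It uses one sender type, one receiver type and eight clause types, so it can be constructed in polynomial time.

Suppose that each $X_j$ is within distance $1$ of $K_{a_j}$, for some $a\in\{0,1\}^n$. By (A.1), every score is then within $1/10$ of the truth value of its literal under $a$. In particular, the sets $X_j=K_{a_j}$ and the inputs $u_1=1$ always give a feasible affine design. If $a$ satisfies the formula, each score sum is at least $9/10-2/10$. Then $u_1=0$ is feasible, and $v^\star_{\rm aff}=0$.

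Conversely, by Lemma 4, every feasible [affine] design determines such an assignment $a$. A clause violated by $a$ has score sum at most $3/10$, so its agent pays at least $2/5$. If every assignment violates at least a fraction $\delta$ of the clauses, the total cost is at least $(2/5)\,\delta\,(5n/3)=2\delta M/11$. We may take $\gamma=2\delta/11$. ∎

*Justification of Remark 1.* Let each receiver and each clause agent record the entire states of its neighbors. The system matrices are then identities or coordinate embeddings. Designate the coordinates that hold $w_\tau$ at stage $\tau+2$. The feasible designs above remain feasible with large boxes on the other coordinates. Conversely, in any feasible design, fix the other coordinates of the incoming trajectories at an arbitrary point of their boxes. This gives a feasible [affine] design of the original network at no greater cost.

### Proof of Proposition 1

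Suppose that $(S_1,\dots,S_r)$ splits [affinely]. By Lemma 2, for every $y\ge0$ and every $z$, there are causal [affine] maps $s_k$ on $\sum_ky_kS_k+z$ such that

$$
\zeta=\sum_ky_ks_k(\zeta)+z,\qquad s_k(\zeta)\in S_k .\tag{A.4}
$$

When $y_k=0$, we take $s_k$ constant.

(a) Condition (M1) follows from convexity of $\mathcal Y$ and the identity $aS_k+a'S_k=(a+a')S_k$ for $a,a'\ge0$. For members with parameters $(y,z)$ and $(y',z')$, apply (A.4) to $(y+y',z+z')$. The maps $\sum_ky_ks_k+z$ and $\sum_ky'_ks_k+z'$ establish (M2). Conversely, if $\mathcal Y=\mathbb R_+^r$, then (M2) applies to each pair $(S_k,\,S_{k+1}+\dots+S_r)$. Composing these splittings splits the whole tuple.

(b) Write $S_k=\{x:G_kx\le g_k\}$. For $y\ge0$, we have $w\in\sum_ky_kS_k+z$ if and only if $w=\sum_k\nu_k+z$ for some $\nu_k$ with $G_k\nu_k\le y_kg_k$. Eliminating the $\nu_k$ gives a fixed finite system of rational linear inequalities in $(w,y,z)$.

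In (2), substitute $\zeta_j=\sum_ky_{j,k}s_{j,k}+z_j$, and treat the vectors $s_{j,k}\in S_k$ as independent uncertainties. Let the inputs be affine in the past disturbances and in those blocks of the $s_{j,k}$ that correspond to signals already emitted. Introduce one cost bound for each agent.

Every constraint is now an affine inequality in the uncertainties, with coefficients affine in the decision variables, that must hold on a polytope independent of the decisions. Linear programming duality turns these constraints into a linear program of polynomial size.

An affine policy in $\zeta$ is affine in $s$, so $v_{\rm LP}\le v^\star_{\rm aff}$. Substituting (A.4) into a feasible solution of the linear program gives a feasible design at no greater cost, so $v^\star\le v_{\rm LP}$. If the splitting is affine, this design is affine, and $v_{\rm LP}=v^\star_{\rm aff}$. ∎

### Proof of Corollary 1

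Since $S$ contains a ball, a bounded sequence of sets $YS+z$ has bounded parameters. Each of the three families is therefore closed. Each is also translation invariant and contains a body.

Each family is invariant under positive scaling and contains all segments. To obtain a segment parallel to $d$, use $Y=dd^\top$ in the first case and $Y=de_1^\top$ in the other two. If (M1) held, the family would thus contain every finite sum of segments.

Choose pairwise nonparallel vectors $d_1,\dots,d_\ell$ with $\ell>Nm+N$. The functions $c\mapsto|c^\top d_k|$ are linearly independent, because they fail to be differentiable on distinct hyperplanes. Hence there are $c_1,\dots,c_\ell$ for which the matrix $(|c_j^\top d_k|)$ is invertible. As $Z$ ranges over the sets $\sum_k\theta_k[-d_k,d_k]$ with $\theta\ge0$, the vectors $(h_Z(c_j))_j$ fill a subset of $\mathbb R^\ell$ with nonempty interior. However, the map $(Y,z)\mapsto(h_{YS+z}(c_j))_j$ is Lipschitz on $\mathbb R^{Nm+N}$, so its image has measure zero. Thus (M1) fails.

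For the last assertion, use case (a) of Lemma 3, and let the receiver in Lemma 4 choose all of $b$ at the last stage. The policies $b=0$ and $b=Ys+z$ are affine in $s$. The exclusion argument in case (a) uses only (A.2), which holds whatever information $b$ depends on. The rest of the reduction is unchanged. ∎

### Proof of Proposition 2

Let $Z=K+K'$, and let $\zeta\mapsto P\zeta+p$ be the component of the splitting in $K'$, where $P$ is causal. The sets $U=(I-P)Z-p$ and $U'=PZ+p$ satisfy $U\subseteq K$, $U'\subseteq K'$ and $Z\subseteq U+U'$. Therefore

$$
h_K+h_{K'}=h_Z\le h_U+h_{U'}\le h_K+h_{K'},
$$

which forces $U=K$ and $U'=K'$. Since $K$ is a body, $I-P$ is invertible. The matrix $F=P(I-P)^{-1}$ is causal, and $I+F=(I-P)^{-1}$. With $z=(I+F)p$, we obtain $Z=(I+F)K+z$ and $K'=FK+z$. Substituting into $Z=K+K'$ gives

$$
(I+F)K=K+FK.\tag{A.5}
$$

Let $d$ generate the normal cone of $K$ at $x$, and put $c=(I+F^\top)^{-1}d\ne0$. By (A.5),

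$$
c^\top x+(F^\top c)^\top x=h_K(d)=h_{(I+F)K}(c)=h_K(c)+h_K(F^\top c).
$$

Each term on the left is at most the corresponding term on the right. Hence both $c$ and $F^\top c$ lie in the normal cone at $x$. It follows that $c=\alpha d$ and $F^\top c=\beta d$ with $\alpha>0$ and $\beta\ge0$, so $F^\top d=(\beta/\alpha)d$. ∎

### Proof of Theorem 2

By the affine version of Theorem 1, it suffices to show that $\mathcal C$ is affinely mixable exactly when it has the form (4), and to establish the algorithmic claim.

A family (4) is an instance of (3) with generators $LS_k$, where $S_k$ is embedded in its coordinate subspace. The coordinate projections, conjugated by $L$, split these generators affinely. Proposition 1 gives both affine mixability and the polynomial-time algorithm.

Conversely, let $\mathcal C$ be affinely mixable, and fix a body $K\in\mathcal C$.

*Step 1: common projections.* Let $\mathcal A$ be the set of causal matrices $F$ such that every regular normal of $K$ is an eigenvector of $F^\top$. This is an algebra containing $I$. Since $K$ is bounded and is the intersection of its tangent halfspaces, its regular normals contain a basis of $\mathbb R^N$. In this basis, all $F^\top$ with $F\in\mathcal A$ are diagonal.

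Group two basis vectors together if they have the same eigenvalue for every $F\in\mathcal A$. A generic element of $\mathcal A$ has distinct eigenvalues on distinct groups. Its spectral projections $\Pi_1,\dots,\Pi_r$ are polynomials in it, so they belong to $\mathcal A$. They span $\mathcal A$ and satisfy

$$
\Pi_k^2=\Pi_k,\qquad\Pi_k\Pi_l=0\ \ (k\ne l),\qquad\sum_k\Pi_k=I.
$$

For each regular normal $d$, we have $\Pi_k^\top d\in\{0,d\}$, and $\Pi_k^\top d=d$ for exactly one $k$. Every index $k$ arises in this way.

*Step 2: product structure.* Let $x^1,\dots,x^r\in K$ and $x=\sum_k\Pi_kx^k$. If $d$ is a regular normal with $\Pi_k^\top d=d$, then $d^\top x=d^\top x^k\le h_K(d)$. Hence $x\in K$. The reverse inclusion is immediate, so $K=\sum_k\Pi_kK$.

By Proposition 2, every member of $\mathcal C$ equals $FK+z$ with $F=\sum_ky_k\Pi_k$ and $y\ge0$. It therefore equals $\sum_ky_k\Pi_kK+z$. The set

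$$
\mathcal Y=\Big\{y\ge0:\ \sum_ky_k\Pi_kK\in\mathcal C\Big\}
$$

is closed because $\mathcal C$ is closed, and it is convex by (M1). By translation invariance, $\mathcal C$ consists exactly of the sets $\sum_ky_k\Pi_kK+z$ with $y\in\mathcal Y$.

*Step 3: causal coordinates.* Let $W_\tau$ be the subspace on which blocks $1,\dots,\tau-1$ vanish, with $W_{H+1}=\{0\}$. Each $\Pi_k$ is causal, so $\Pi_kW_\tau\subseteq W_\tau$ and $W_\tau=\bigoplus_k\Pi_kW_\tau$.

For each $k$, choose a basis of $\Pi_kW_H$, extend it to a basis of $\Pi_kW_{H-1}$, and continue to $\Pi_kW_1$. Over all $k$, exactly $\dim W_\tau-\dim W_{\tau+1}=n_\tau$ vectors are added at level $\tau$. Use them as block column $\tau$ of $L$. Then $L$ is invertible and causal, and each $L^{-1}\Pi_kL$ is a coordinate projection. Taking $S_k=L^{-1}\Pi_kK$, viewed in its coordinate subspace, gives (4). ∎

### Proof of Corollary 2

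A matrix with $N+1$ eigenvectors, any $N$ of which are independent, is a multiple of the identity. Indeed, the last eigenvector has only nonzero coordinates in the basis formed by the others, which forces all eigenvalues to agree. If the family were affinely mixable, Proposition 2 would therefore make every member equal to $yK+z$ with $y\ge0$. So it is not affinely mixable, and hence not of the form (4). ∎

### Proof of Proposition 3

Write $q_\tau=\zeta_1+\dots+\zeta_\tau$ for the charge, with $q_0=0$.

*A splitting.* Let $k\ge1$ be an integer and let $y_0,y_1\ge0$. Put $a=y_0+y_1$ and $b=ky_0+(k+1)y_1$. We claim that

$$
\mathcal E(a,b)=y_0\,\mathcal E(1,k)+y_1\,\mathcal E(1,k+1),\tag{A.6}
$$

with a causal splitting. The case $a=0$ is trivial, and the inclusion $\supseteq$ follows by adding inequalities. For $a>0$ and $q\ge0$, define

$$
\varphi_1(q)=\lfloor q/a\rfloor\,y_1+\min\{q-a\lfloor q/a\rfloor,\ y_1\},\qquad\varphi_0(q)=q-\varphi_1(q).
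$$

Both functions are continuous, piecewise affine and nondecreasing. They vanish at zero and satisfy $\varphi_j(q+a)=\varphi_j(q)+y_j$. Moreover, $\varphi_0(b)=ky_0$ and $\varphi_1(b)=(k+1)y_1$.

For $\zeta\in\mathcal E(a,b)$, the charges $\varphi_j(q_\tau)$ therefore stay in $[0,(k+j)y_j]$ and change by at most $y_j$ per stage. Their increments form a profile in $y_j\mathcal E(1,k+j)$. The two profiles depend causally on $\zeta$ and sum to $\zeta$, which proves the claim.

*Admissibility.* The width of $\mathcal E(a,b)$ along the linear function $q_\tau$ is $\min\{\tau a,b\}$. For $1\le\rho\le H$, the widths of $\mathcal E(a,\rho a)$ along $q_1$ and $q_H$ are thus $a$ and $\rho a$. Bounded sequences in the family have bounded parameters, and (A.6) shows that the sets depend continuously on these parameters. Hence the family is closed. It contains a body, since a small constant positive charge satisfies all inequalities strictly when $a>0$.

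*Mixability.* If $(\rho_-,\rho_+)$ contains no integer, then $[\rho_-,\rho_+]\subseteq[k,k+1]$ for some integer $k\ge1$. By (A.6), the family has the form (3), with generators that split and

$$
\mathcal Y=\{y\ge0:\ \rho_-(y_0+y_1)\le ky_0+(k+1)y_1\le\rho_+(y_0+y_1)\}.
$$

Proposition 1 applies, and the functions $\varphi_j$ supply the maps in (A.4).

Suppose instead that an integer $k$ lies in $(\rho_-,\rho_+)$, and take a small $\eta>0$. Widths are additive, so the average of $\mathcal E(1,k-\eta)$ and $\mathcal E(1,k+\eta)$ has widths $1$, $k$ and $k-\eta/2$ along $q_1$, $q_H$ and $q_k$, respectively. A member of the family with the first two widths has width $k$ along $q_k$. Hence (M1) fails.

*Affine policies.* Fix $\rho\in(\rho_-,\rho_+)$, $K=\mathcal E(1,\rho)$ and $0<\eta<\min\{1,\rho-1\}$. Given $\tau$, set $q_l=\eta$ for $1\le l<\tau$ and $q_l=q_{\tau-1}+1$ for $l\ge\tau$. At this point, only the inequality $\zeta_\tau\le1$ is tight. At the point $q_l=l\rho/H$, only $q_H\le\rho$ is tight. Thus $e_1,\dots,e_H$ and $(1,\dots,1)$ are regular normals of $K$, and any $H$ of them are independent.

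A body in the family with a different duration has a different ratio of widths along $q_H$ and $q_1$, so it is not of the form $yK+z$. By the proof of Corollary 2, the family is not of the form (4). ∎

### Proof of Theorem 3

For $X\in\mathcal C$, let $f(X)$ be the infimum of the sum of the receivers' worst-case costs against $X$. The construction (A.3) applies to each agent separately, so $f$ is convex on $\mathcal C$. We have $v^\star(\omega\Xi)=\inf\{f(X):\omega\Xi\subseteq X\in\mathcal C\}$.

If one of these problems is infeasible, the bound is trivial. Otherwise, choose any $X_\omega\in\mathcal C$ containing $\omega\Xi$, and set $\bar X=2^{-H}\sum_\omega X_\omega$. Repeated use of (M1) and convexity gives $\bar X\in\mathcal C$ and

$$
f(\bar X)\le2^{-H}\sum_\omega f(X_\omega).
$$

Fix $\tau$, and let $p,q\in\Xi$ maximize and minimize coordinate $\tau$. From $X_\omega$, select the point $\omega p$ if $\omega_\tau=1$ and the point $\omega q$ otherwise. In the average of these points, coordinate $\tau$ equals $(p_\tau-q_\tau)/2=r_\tau$, and every other coordinate cancels. Thus $r_\tau e_\tau\in\bar X$. Exchanging $p$ and $q$ gives $-r_\tau e_\tau\in\bar X$.

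These two signals agree before block $\tau$, so receiver $\tau$ has error at least $r_\tau$ on one of them. Hence $f(\bar X)\ge\sum_\tau r_\tau$, and taking infima over the $X_\omega$ proves the bound. For boxes, announcing the bounding box of $\omega\Xi$ and predicting its midpoints costs $\sum_\tau r_\tau$ for every $\omega$, so equality holds. ∎
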